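\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\title{A short proof of valid uncertainty quantification for a data-dependent measure in sparse sequence models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{martin} studied a closed-form data-dependent measure for a sparse mean vector. His main theorem says that its credible balls, suitably inflated, have the nominal coverage and near-optimal size. This note derives that result from two short coordinatewise lemmas and Markov's inequality. The proof weakens the signal-size condition, removes a logarithmic inflation factor, and does not use independence of the errors. One qualification is unavoidable. The size bound for the quantile-based ball, which I prove under the signal-size condition and also for all polynomially sparse means, is false when the mean is unrestricted. The accompanying rate and selection theorems are corrected as well.
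\end{abstract}

\section{Introduction}
\label{S:intro}

The sequence model has long been the testing ground for methods that exploit sparsity \citep[e.g.,][]{donoho1992}. One observes
\begin{equation}
\label{eq:model}
Y_i = \theta_i + Z_i, \quad i=1,\ldots,n,
\end{equation}
where the $Z_i$ are independent copies of a mean-zero subgaussian variable $Z$ with known distribution, and the true mean vector $\theta^\star$ has few non-zero entries. Given a data-dependent probability measure for $\theta$, one would like its credible balls to cover $\theta^\star$ without being much larger than the estimation error requires.

Results of this kind are known for several empirical Bayes constructions. For normal errors and heavy-tailed spike-and-slab priors, \citet{js2004} treat point estimation, \citet{cm2018} the posterior second moment, and \citet{cs2020} credible sets. \citet{belitser2017} gives a general theory for data-dependent measures, and \citet{bn2020} construct confidence balls under non-normal, dependent errors. The work closest to this note is \citet{martin}, who analyzes an explicit product measure obtained by \citet{ym2020} as a variational approximation. He singles out uncertainty quantification as his chief contribution, so I refer to his Theorem~5, on the coverage and size of two credible balls, as the main theorem.

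The only earlier proof of it that I know is Martin's. It draws on his other four theorems, including selection consistency, which is obtained from a double sum over configurations. It then treats one ball with Anderson's inequality and a chi-square tail bound, and the other with a Chernoff bound. None of these steps is needed. With $s$ the number of non-zero means, coverage of both balls follows from three facts:
\begin{itemize}
\item under the signal-size condition, the expected squared error is $O(s)$;
\vspace{-2mm}
\item by the same estimate, at least $s/2$ coordinates are selected, with high probability;
\vspace{-2mm}
\item and, for every data set, either squared radius is at least a constant times the number of selected coordinates.
\end{itemize}

I should say at the outset that not everything in \citet{martin} is true as printed. The main theorem makes four assertions, coverage and size for each ball, and I prove three of them in a stronger form. The fourth is the size bound for the quantile-based ball. I prove it under the theorem's signal-size condition, and also without that condition when $s \leq n^{1-\delta}$. Its printed supremum is over all $\theta^\star$, and in that generality I give a counterexample. His Theorems~1, 2, and 4 also need correction, so bypassing them repairs the proof as well as shortening it.

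Section~\ref{S:ddm} defines the measure. Section~\ref{S:properties} states five theorems, numbered to match Martin's. Section~\ref{S:example} gives the counterexamples and shows that a data-driven threshold recovers the unrestricted rate and size claims, and Section~\ref{S:discuss} concludes. Proofs are in Appendix~\ref{S:proofs}; the whole proof of the main theorem consists of Sections~\ref{SS:prelim} and \ref{SS:main}.

\section{The data-dependent measure}
\label{S:ddm}

\subsection{Definition}

Let $\sigma^2$ be a variance proxy for the errors, so that
\begin{equation}
\label{eq:subg}
\E e^{uZ} \leq e^{\sigma^2 u^2/2}, \quad u \in \RR.
\end{equation}
Fix $\alpha, \gamma, a > 0$ and, as in \citet[Section~2.2]{martin}, put $\lambda_n = n^{-(1+a)}$. The measure is
\[ \Delta^n = \bigotimes_{i=1}^n \{ \phi_i \, \nm(Y_i, \tau^2) + (1-\phi_i) \, \delta_0 \}, \]
where $\tau^2 = \sigma^2/(\alpha+\gamma)$ and
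\[ \logit(\phi_i) = \logit(\lambda_n) + \tfrac12 \log \tfrac{\gamma}{\alpha+\gamma} + k Y_i^2, \qquad k = \alpha/(2\sigma^2). \]
Its mean vector $\hat\theta$ has entries $\hat\theta_i = \phi_i Y_i$.

\subsection{The threshold}

For $n \geq 2$, there is a unique $t = t_n > 0$ such that $\phi_i = \frac12$ when $|Y_i| = t$. In terms of it,
\begin{equation}
\label{eq:odds}
\frac{\phi_i}{1-\phi_i} = e^{k(Y_i^2 - t^2)},
\end{equation}
and $kt^2 = (1+a)\log n + O(1)$. The set of selected coordinates is
\[ \hat S = \{i: \phi_i > \tfrac12\} = \{i: |Y_i| > t\}. \]

\section{Asymptotic properties}
\label{S:properties}

\subsection{Concentration rates}

Martin's standing assumption, which I also make throughout, is that $\alpha < 2T$, where $T = \sup\{u: \E e^{u(Z/\sigma)^2} < \infty\}$. Because the inequality is strict,
\begin{equation}
\label{eq:moment}
A := \E \{(1+Z^2) e^{kZ^2}\} < \infty.
\end{equation}

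Write $S_\theta = \{i: \theta_i \neq 0\}$, $S^\star = S_{\theta^\star}$, and $s = |S^\star|$. The minimax benchmark is
\[ \eps_n^2(\theta^\star) = s \log(en/s). \]
All suprema below are over $\theta^\star \neq 0$. This is implicit in \citet{martin}, where the proofs divide by $s$. It is also necessary: with normal errors and $\theta^\star=0$, the plug-in ball defined below is, with probability tending to one, the single point $\hat\theta \neq 0$.

Fix a constant $K > 1+a$, and define
\[ H = (k^{-1} K \log n)^{1/2}, \qquad \Theta_n = \{\theta \neq 0: |\theta_i| \geq H \text{ for all } i \in S_\theta\}. \]
Membership in $\Theta_n$ is the {\em signal-size condition}; Martin imposes it with $K > 2+a$. The rate that appears in my results is
\[ \rho_n^2(\theta^\star) = s + \sum_{i: |\theta_i^\star| < H} \theta_i^{\star 2}. \]
It is always at most $s(1+H^2)$. Therefore, for any fixed $\delta \in (0,1)$,
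\begin{equation}
\label{eq:compare}
\rho_n^2(\theta^\star) = s \leq \eps_n^2(\theta^\star) \ \text{ if $\theta^\star \in \Theta_n$}, \qquad \rho_n^2(\theta^\star) \lesssim \delta^{-1} \eps_n^2(\theta^\star) \ \text{ if $s \leq n^{1-\delta}$}.
\end{equation}
Here and below, the constant in ``$\lesssim$'' may depend on the error distribution and the fixed parameters, but not on $n$ or $\theta^\star$. Likewise, ``for large $n$'' is uniform in $\theta^\star$.

\begin{thm}
\label{thm:rate}
If $M_n \to \infty$, then $\sup_{\theta^\star} \E_{\theta^\star} \Delta^n\{\|\theta-\theta^\star\|^2 > M_n \rho_n^2(\theta^\star)\} \to 0$.
\end{thm}

\begin{thm}
\label{thm:mean}
For large $n$ and all $\theta^\star \neq 0$, $\E_{\theta^\star}\|\hat\theta - \theta^\star\|^2 \lesssim \rho_n^2(\theta^\star)$.
\end{thm}

By \eqref{eq:compare}, these give Martin's rate $\eps_n^2$ on $\Theta_n$ and whenever $s \leq n^{1-\delta}$. That rate can fail elsewhere; see Section~\ref{S:example}. His bound on the dimension holds everywhere, and it needs no diverging factor in front of $s$.

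\begin{thm}
\label{thm:dim}
For large $n$, $\sup_{\theta^\star} \E_{\theta^\star} \Delta^n\{|S_\theta| > s\} \lesssim n^{-a}$.
\end{thm}

\subsection{Structure learning}

False inclusions are rare for every $\theta^\star$. Ruling out all false exclusions takes a larger $K$.

\begin{thm}
\label{thm:selection}
For large $n$, $\sup_{\theta^\star} \E_{\theta^\star} \Delta^n\{S_\theta \not\subseteq S^\star\} \lesssim n^{-a}$. If $K > (1+\alpha)(2+a)$, then also
\[ \sup_{\theta^\star \in \Theta_n} \E_{\theta^\star} \Delta^n\{S_\theta \neq S^\star\} \to 0. \]
\end{thm}

Martin claims the second conclusion for $K > 2+a$, but Section~\ref{S:example} shows that this is not enough. So a proof of the main theorem under its original hypotheses cannot rely on selection consistency.

\subsection{Uncertainty quantification}

Let $B_n(r) = \{\theta: \|\theta - \hat\theta\| \leq r\}$. For $\zeta \in (0,\frac12)$, the two radii under study are as follows.
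\begin{enumerate}
\item {\em Quantile-based}: $\hat r = \inf\{r: \Delta^n(B_n(r)) \geq 1-\zeta\}$.
\vspace{-2mm}
\item {\em Plug-in}: $\hat r^2 = |\hat S| \log(en/|\hat S|)$, read as 0 if $\hat S$ is empty.
\end{enumerate}

\begin{thm}
\label{thm:uq}
Let $\alpha < 2T$, $K > 1+a$, $\zeta \in (0,\frac12)$, and $\eta > 0$. There are constants $L$ and $M$ such that the following hold for large $n$.
\begin{enumerate}
\item For the quantile-based radius,
\[ \sup_{\theta^\star \in \Theta_n} \prob_{\theta^\star}\{B_n(M\hat r) \not\ni \theta^\star\} \leq \zeta \quad \text{and} \quad \sup_{\theta^\star} \prob_{\theta^\star}\{\hat r^2 > L \rho_n^2(\theta^\star)\} \leq \eta. \]
In particular, $\prob_{\theta^\star}\{\hat r^2 > L\eps_n^2(\theta^\star)\} \leq \eta$ for all $\theta^\star \in \Theta_n$ and, with $L$ depending on $\delta$, for all $\theta^\star$ with $1 \leq s \leq n^{1-\delta}$.
\item For the plug-in radius,
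\[ \sup_{\theta^\star \in \Theta_n} \prob_{\theta^\star}\{B_n(M\hat r) \not\ni \theta^\star\} \leq \zeta \quad \text{and} \quad \sup_{\theta^\star} \prob_{\theta^\star}\{\hat r^2 > \eps_n^2(\theta^\star)\} \leq \eta. \]
\end{enumerate}
\end{thm}

Martin's version requires $K > 2+a$, inflates the quantile-based radius by $M\log(en)$ instead of $M$, and has $L\eps_n^2(\theta^\star)$ in both size bounds. It assumes the conditions of his selection theorem, which include the signal-size condition. If that condition is understood to apply throughout, then Theorem~\ref{thm:uq} contains his statement in full. If his size suprema are taken literally, then it contains all but the unrestricted quantile size bound, which the next section disproves.

\section{Illustration: signals near the threshold}
\label{S:example}

\subsection{Counterexamples}

It is known for other spike-and-slab posteriors that a fixed prior weight acts like a fixed threshold and gives rates of order $s \log n$ (\citealp[Section~2.1]{cm2018}; \citealp[Section~2.3]{cs2020}). It is also known that exact selection requires a margin of about $\sigma(2\log s)^{1/2}$ above the threshold \citep{butucea}. Both effects are present here.

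\begin{prop}
\label{prop:counter}
Let $Z \sim \nm(0,1)$, $\sigma=1$, $\alpha < 1$, and $s = n^{1-o(1)}$.
\begin{enumerate}
\item If the non-zero means all equal $t$, then $\E_{\theta^\star}\Delta^n\{\|\theta-\theta^\star\|^2 \geq st^2/9\} \to 1$ and $\prob_{\theta^\star}\{\|\hat\theta-\theta^\star\|^2 \geq st^2/9\} \to 1$.
\item For the same $\theta^\star$, the quantile-based radius satisfies $\prob_{\theta^\star}\{\hat r^2 \geq st/768\} \to 1$.
\item If $(\alpha,a,K) = (\frac12,1,4)$ and the non-zero means all equal $H$, then $K > 2+a$ but $\E_{\theta^\star}\Delta^n\{S_\theta \supseteq S^\star\} \to 0$.
\end{enumerate}
\end{prop}

Here $\eps_n^2(\theta^\star) = o(st^2)$, so Part~1 contradicts Martin's Theorems~1 and 2. For $s = \lceil n/\log n\rceil$, one has $\eps_n^2(\theta^\star) \sim s \log\log n = o(st)$, so Part~2 contradicts the unrestricted size bound, even with $s = o(n)$. Part~3 contradicts his Theorem~4.

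Two steps in the original argument are responsible. The proof of his Lemma~2 treats the maximum over $x>0$ of a function of the form $x/\{1 + Ce^{k(x-t^2)}\}$ as bounded, but the value at $x=t^2$ is of order $\log n$. Also, his inequality~(12) asserts $\E e^{-k(Z+u)^2} \lesssim e^{-ku^2}$, whereas for normal errors the left-hand side equals $(1+\alpha)^{-1/2}e^{-ku^2/(1+\alpha)}$.

\subsection{A repair}

The unrestricted rate and size claims become true if the threshold is chosen by a step-up rule, in the manner of \citet{bh1995} and \citet{abdj}. Put $t_j = \{k^{-1}\log(8eAn/j)\}^{1/2}$ for $j=1,\ldots,n$. Let $\hat\jmath$ be the largest $j$ such that at least $j$ of the $|Y_i|$ exceed $t_j$, with $\hat\jmath=1$ if there is no such $j$.

\begin{prop}
\label{prop:repair}
If $t$ is replaced by $\hat t = t_{\hat\jmath}$ in \eqref{eq:odds}, then Theorems~\ref{thm:rate} and \ref{thm:mean} hold with $\eps_n^2$ in place of $\rho_n^2$, and Theorem~\ref{thm:uq} holds with $L\eps_n^2(\theta^\star)$ in both size bounds, over all $\theta^\star \neq 0$.
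\end{prop}

This concerns a modified measure and plays no part in the proof of the main theorem.

\section{Conclusion}
\label{S:discuss}

A credible ball can cover $\theta^\star$ even when $\Delta^n$ fails to find the true configuration. It is enough that a fixed fraction of the signals is selected, since each selected coordinate contributes a fixed amount to the squared radius. The logarithmic inflation in \citet{martin} came from comparing that squared radius with the worst-case error $\eps_n^2$. On $\Theta_n$, the squared error is only of order $s$.

The proofs of Theorems~\ref{thm:rate}--\ref{thm:uq} use only the marginal distribution of each $Z_i$, so these results hold under arbitrary dependence among the errors. I have not tried to optimize $L$, $M$, or the constant $(1+\alpha)(2+a)$ in Theorem~\ref{thm:selection}.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Preliminary results}
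\label{SS:prelim}

I drop the subscript $\theta^\star$ from $\E$ and $\prob$. The second moment $D = \int \|\theta-\theta^\star\|^2 \, \Delta^n(d\theta)$ can be written in two ways:
\begin{align}
D & = \sum_{i=1}^n \{\phi_i(\tau^2 + Z_i^2) + (1-\phi_i)\theta_i^{\star 2}\} \label{eq:D1} \\
& = \|\hat\theta - \theta^\star\|^2 + \int \|\theta-\hat\theta\|^2 \, \Delta^n(d\theta). \label{eq:D2}
\end{align}
In working with $D$, and in bounding $\phi_i$ by its odds, I follow \citet{martin}. Part~(b) below is in the spirit of the bounded shrinkage property of \citet{js2004}. That a risk of order $s$ is attainable without exact selection was shown, for hard thresholding with normal errors, by \citet{ndaoud}.

\begin{lem}
\label{lem:risk}
For large $n$:
\begin{itemize}
\item[{\rm (a)}] if $\theta_i^\star = 0$, then $\E\{\phi_i(1+Z_i^2)\} \lesssim n^{-(1+a)}$;
\vspace{-2mm}
\item[{\rm (b)}] if $|\theta_i^\star| \geq H$, then $\theta_i^{\star 2}\, \E(1-\phi_i) \lesssim 1$;
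\vspace{-2mm}
\item[{\rm (c)}] if $\theta^\star \neq 0$, then $\E D \lesssim \rho_n^2(\theta^\star)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By \eqref{eq:odds}, $\phi_i \leq e^{-kt^2}e^{kZ_i^2}$, so the expectation is at most $Ae^{-kt^2} \lesssim n^{-(1+a)}$.

(b) Let $w_i = \max(|Y_i|-t, 0)$. If $w_i > 0$, then $Y_i^2 - t^2 \geq w_i^2$. So in every case \eqref{eq:odds} gives
\begin{equation}
\label{eq:overshoot}
(1-\phi_i) w_i^2 \leq w_i^2 e^{-kw_i^2} \leq 1/k.
\end{equation}
Since $t^2/H^2 \to (1+a)/K < 1$, there is a constant $b>0$ with $t \leq (1-b)H$ for large $n$. Then $b|\theta_i^\star| \leq |\theta_i^\star| - t \leq w_i + |Z_i|$, and hence $b^2\theta_i^{\star 2}(1-\phi_i) \leq 2/k + 2Z_i^2$. Take expectations.

(c) In \eqref{eq:D1}, the indices outside $S^\star$ contribute $O(n^{-a})$ in expectation, by (a). An index in $S^\star$ contributes $O(1)$ if $|\theta_i^\star| \geq H$, by (b), and at most $\tau^2 + \E Z^2 + \theta_i^{\star 2}$ otherwise.
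\end{proof}

Pairing an upper bound on the error with a lower bound on the radius is the usual route to coverage \citep[e.g.,][]{belitser2017}. Here the lower bound can be read off from the one-dimensional marginals of $\Delta^n$.

\begin{lem}
\label{lem:radius}
There is a constant $\kappa = \kappa(\zeta,\tau) > 0$ such that, for every data set, both radii satisfy $\hat r^2 \geq \kappa|\hat S|$.
\end{lem}

\begin{proof}
The plug-in radius has $\hat r^2 \geq |\hat S|$. For the quantile-based radius, the closed ball $B = B_n(\hat r)$ has mass at least $1-\zeta$. So, for any $d>0$ and any index set $J$,
\begin{equation}
\label{eq:spread}
\hat r^2 \geq \sum_{i \in J} \int_B (\theta_i - \hat\theta_i)^2 \, \Delta^n(d\theta) \geq d^2 \sum_{i \in J} \bigl[ 1 - \zeta - \Delta^n\{|\theta_i - \hat\theta_i| \leq d\} \bigr].
\end{equation}
Take $J = \hat S$ and $d = c\tau$, where $c = (1-2\zeta)/4$. For $i \in \hat S$, the marginal of $\theta_i$ consists of an atom of mass less than $\frac12$ and a density bounded by $1/(2\tau)$. An interval of length $2d$ thus has mass at most $\frac12 + c$. Each bracket is then at least $c$, and $\hat r^2 \geq c^3\tau^2|\hat S|$.
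\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate}--\ref{thm:selection}}

Theorem~\ref{thm:rate} follows from Lemma~\ref{lem:risk}(c) and Markov's inequality, and Theorem~\ref{thm:mean} from Lemma~\ref{lem:risk}(c) and \eqref{eq:D2}. Since $\Delta^n\{S_\theta \not\subseteq S^\star\} \leq \sum_{i \notin S^\star}\phi_i$, Lemma~\ref{lem:risk}(a) gives Theorem~\ref{thm:dim} and the first claim of Theorem~\ref{thm:selection}.

For the second claim, let $v = \theta_i^\star/(1+\alpha)$. From $Y_i^2 \geq 2vY_i - v^2$ and \eqref{eq:subg},
\[ \E e^{-kY_i^2} \leq \exp\{-2kv\theta_i^\star + (1+\alpha)kv^2\} = \exp\{-k\theta_i^{\star 2}/(1+\alpha)\}. \]
Also, $1-\phi_i \leq e^{kt^2}e^{-kY_i^2}$ by \eqref{eq:odds}. So, uniformly on $\Theta_n$,
\[ \E\Delta^n\{S_\theta \not\supseteq S^\star\} \leq \sum_{i \in S^\star}\E(1-\phi_i) \lesssim n^{2+a-K/(1+\alpha)}, \]
which vanishes when $K > (1+\alpha)(2+a)$. \qed

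\subsection{Proof of Theorem~\ref{thm:uq}}
\label{SS:main}

{\em Coverage, for both radii.} Let $\theta^\star \in \Theta_n$. An index outside $\hat S$ has $1-\phi_i \geq \frac12$, so Lemma~\ref{lem:risk} gives
\[ \E|S^\star \setminus \hat S| \leq 2\sum_{i \in S^\star}\E(1-\phi_i) \lesssim s/H^2 \quad \text{and} \quad \E D \lesssim s. \]
If $|S^\star \setminus \hat S| \leq s/2$ and $D \leq M^2\kappa s/2$, then \eqref{eq:D2} and Lemma~\ref{lem:radius} give
\[ \|\hat\theta - \theta^\star\|^2 \leq D \leq M^2\kappa|\hat S| \leq M^2\hat r^2. \]
By Markov's inequality, therefore, $\prob\{B_n(M\hat r) \not\ni \theta^\star\} \lesssim H^{-2} + M^{-2}$. Since $H \to \infty$, this probability is at most $\zeta$ for a large constant $M$ and large $n$.

\medskip

{\em Size of the quantile-based radius.} By \eqref{eq:D2} and Markov's inequality under $\Delta^n$, we have $\hat r^2 \leq D/\zeta$. So Lemma~\ref{lem:risk}(c) gives $\prob\{\hat r^2 > L\rho_n^2(\theta^\star)\} \lesssim 1/L$, and a large constant $L$ makes this probability at most $\eta$. The statements involving $\eps_n^2$ follow from \eqref{eq:compare}.

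\medskip

{\em Size of the plug-in radius.} The function $x \log(en/x)$ increases on $[0,n]$. So, by Lemma~\ref{lem:risk}(a),
\[ \prob\{\hat r^2 > \eps_n^2(\theta^\star)\} \leq \prob\{\hat S \not\subseteq S^\star\} \leq 2\sum_{i \notin S^\star}\E\phi_i \lesssim n^{-a}, \]
and the probability is at most $\eta$ for large $n$. \qed

\subsection{Proofs of Propositions~\ref{prop:counter} and \ref{prop:repair}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For Part~1, let $I = \{i \in S^\star: 0 \leq Y_i \leq t\}$, so that $|I|/s \to \frac12$ in probability. For $i \in I$, we have $\phi_i \leq \frac12$ and $\hat\theta_i \leq t/2$. Hence $\|\hat\theta-\theta^\star\|^2 \geq |I|t^2/4$, which gives the second limit. Under $\Delta^n$, the coordinates in $I$ vanish independently, each with probability at least $\frac12$. By Chebyshev's inequality, at least $s/5$ of them vanish with probability tending to one. Each such coordinate adds $t^2$ to $\|\theta-\theta^\star\|^2$, which gives the first limit.

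For Part~2, let $J = \{i \in S^\star: 0 \leq Z_i \leq 1/t\}$. Its size is binomial with mean asymptotic to $s/(t\sqrt{2\pi}) \to \infty$, so $|J| \geq s/(3t)$ with probability tending to one. For $i \in J$ and large $n$,
\[ 0 \leq \logit(\phi_i) \leq \tfrac{\alpha}{2}(2 + t^{-2}) \leq \log 3. \]
Thus $\phi_i \in [\frac12,\frac34]$, and $\hat\theta_i$ is at distance at least $t/4$ from both 0 and $Y_i$. It follows that $\Delta^n\{|\theta_i-\hat\theta_i| \leq t/8\} \leq 64\tau^2/t^2 \leq \frac14$ for large $n$. Now \eqref{eq:spread}, with $d = t/8$, gives $\hat r^2 \geq |J|t^2/256 \geq st/768$.

For Part~3, $t^2 = 8\log n + O(1)$ and $H^2 = 16 \log n$. So, for $i \in S^\star$,
\[ \prob(|Y_i| \leq t) = \exp\{-(\tfrac12 + o(1))(H-t)^2\} = n^{-(12-8\sqrt2) + o(1)}. \]
Since $12 - 8\sqrt2 < 1$, the binomial count $N = |S^\star \setminus \hat S|$ tends to infinity in probability. Finally, $\Delta^n\{S_\theta \supseteq S^\star\} \leq 2^{-N}$.
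\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
If $\hat\jmath = j > 2s$, then at least $m = \lceil j/2 \rceil$ indices outside $S^\star$ have $|Z_i| > t_j$. By \eqref{eq:moment}, each does so with probability at most $Ae^{-kt_j^2} = j/(8en)$. Hence
\[ \prob(\hat\jmath = j) \leq \binom{n}{m}\Bigl(\frac{j}{8en}\Bigr)^m \leq \Bigl(\frac{j}{8m}\Bigr)^m \leq 2^{-j}, \]
and $\E\hat\jmath \leq 2s+2$. Next I use the leave-one-out device familiar from false discovery rate proofs. For $i \notin S^\star$, let $\hat\jmath_i \geq \hat\jmath$ be the value obtained on setting $|Y_i| = \infty$. It is independent of $Z_i$, and the preceding bound, with $s+1$ in place of $s$, gives $\E\hat\jmath_i \leq 2s+4$. Since $\phi_i \leq \hat\jmath_i \, e^{kZ_i^2}/(8eAn)$,
\begin{equation}
\label{eq:null}
\sum_{i \notin S^\star}\E\{\phi_i(1+Z_i^2)\} \lesssim s.
\end{equation}
The proof of Lemma~\ref{lem:risk}(b) is pointwise, and $k\hat t^2 \leq \log(8eAn) \leq kt^2$ for large $n$, so it applies with $w_i = \max(|Y_i| - \hat t, 0)$. Together with \eqref{eq:null}, it gives $\E D \lesssim s$ on $\Theta_n$. Lemma~\ref{lem:radius} is unchanged, so coverage follows as in Section~\ref{SS:main}.

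For general $\theta^\star \neq 0$, rank the $|Y_i|$ in decreasing order, breaking ties by index, and suppose that $i$ has rank $j$. If $j \leq \hat\jmath$, then $\hat t \leq t_j$; if $j > \hat\jmath$, then $|Y_i| \leq t_j$. Either way, $|Y_i| \leq t_j + w_i$, and \eqref{eq:overshoot} gives $(1-\phi_i)\theta_i^{\star 2} \leq 3(t_j^2 + 1/k + Z_i^2)$. The ranks are distinct, $t_j$ decreases in $j$, and $s! \geq (s/e)^s$. So, by \eqref{eq:D1} and \eqref{eq:null},
\[ \E D \lesssim s + \sum_{j=1}^s t_j^2 \leq s + k^{-1}s\log(8e^2An/s) \lesssim \eps_n^2(\theta^\star). \]
The two rate claims and the quantile size bound follow as before. Lastly, \eqref{eq:null} gives $\E|\hat S| \lesssim s$. For $L \geq 1$, the event $|\hat S| \leq Ls$ implies that the plug-in radius has $\hat r^2 \leq L\eps_n^2(\theta^\star)$, so Markov's inequality completes the proof.
\end{proof}

\end{document}
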